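# Polynomial-Time Recovery of Regular, Affinity-Separated Hierarchies from Positive Pairs on Log-Concave Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Local, multi-scale contrastive objectives are designed to uncover the hierarchy of classes behind an augmentation scheme. We prove that an adaptive method of this kind recovers the hierarchy in polynomial time from unlabeled positive pairs. We assume that the data are log-concave and that each class is divided into convex subclasses of non-negligible size, with non-negligible common faces. We also assume that affinity within subclasses exceeds affinity between them by a constant factor, either pointwise or in an expander sense. For fixed values of these constants, our algorithm finds every class of mass at least $\varepsilon$ with *relative* error $\varepsilon$. Its running time is polynomial in the dimension, in $1/\varepsilon$, and in the inverse of the coarsest affinity level. The depth is unbounded, no margin is needed, and the affinity levels are unknown. Positive pairs may cross every class boundary, and fine-scale pairs may vastly outnumber coarse-scale ones. On instances of the same model, linear probes on a fixed feature map need superpolynomially many features to approximate the classes in mean square.

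## 1 Introduction

Contrastive learning (CL) can be viewed as aligning a representation with the *semantic affinity graph*, whose edges are the positive pairs produced by augmentation. Real categories are nested, so a good representation should resolve this graph at every level. Huang, Li and Ding [1] proposed *adaptive multi-scale affinity alignment* for this purpose. They restrict positives and negatives to local regions, do so at several scales, and concentrate training on the worst-aligned regions. Their experiments show better preservation of hierarchy. Their theory concerns convergence to a stationary point, and leaves open whether the hierarchy can actually be recovered.

They identify three obstacles to applying classical hierarchical clustering. **1)** Affinities can be sampled but not evaluated. **2)** The output must be a function that applies to unseen inputs. **3)** Errors are concentrated in regions that are not known in advance. Spectral analyses of CL [2] describe the minimizer over a rich encoder class without giving an efficient way to find it. Efficient algorithms from co-training [3, 4, 6] find one linear boundary that positive pairs never cross.

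Running a one-boundary learner recursively does not solve the problem. In a hierarchy, coarse-scale pairs cross all fine boundaries. Fine-scale pairs can also outnumber coarse-scale pairs by a factor exponential in the depth, so a coarse class may have only a tiny spectral gap. The same factor magnifies the effect of every point that an earlier step placed in the wrong region. Paying it once per level would require superpolynomial accuracy at the root.

**Our results and contributions.** We overcome these difficulties for log-concave data whose hierarchy is regular and affinity-separated with constant parameters (Definitions 1 and 2).

- We introduce a convex *local contrastive loss with abstention*. Its near-minimizers identify the subclasses of a region, with constants independent of the amount of fine-scale affinity (Lemma 3.1).
- We give a refinement procedure that places new features in shrinking bands around the current boundaries. An error in the region grows by only a constant factor in its subclasses (Lemma 3.2).
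- We combine the local solutions into one tree without knowing the affinity levels. In polynomial time, every class of mass at least $\varepsilon$ is recovered with relative error $\varepsilon$ (Theorem 3.3).

To our knowledge, this is the first polynomial-time guarantee for recovering a hierarchy of unbounded depth from positive pairs without a parametric model of the augmentations.

### 1.1 Other Related Works

**Learning from pairs.** Blum and Mitchell [3] and Balcan and Blum [4] treat views that are independent given a binary label. Blum and Mansour [6] weaken independence for centered data with a margin. Balcan, Blum and Yang [5] use expansion, given a learner with one-sided error. Shen [7] learns linear representations from triplets under a margin condition. The closest recursive method is that of Khanna, Padaki and Waingarten [8]. They use balanced cuts and polynomial approximation to build search trees whose *cost* is compared with that of the best halfspace tree. Our goal is to recover each individual class.

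**Hierarchical clustering.** Our output guarantee follows the tree model of Balcan, Blum and Vempala [9]. Our affinity condition relaxes a quantitative form of their strict separation property, and is related to the ultrametric inputs of [10]. Both works have direct access to the similarities.

**Techniques.** Localization in a band with a rescaled hinge loss comes from Awasthi, Balcan and Long [11]. Polynomial approximation inside the band comes from Daniely [12]. Pairwise separators and a regularity condition appear in supervised multiclass learning [13]. One-sided polynomial approximation is used in reliable learning [14]. The tolerance of semidefinite programs to extra within-cluster edges goes back to Feige and Kilian [15].

## 2 Preliminaries

### 2.1 Formulation

Let $P$ be the law of a positive pair in $\mathbb R^D\times\mathbb R^D$. This is the semantic affinity $\mathbf K^{\mathtt{sem}}$ of [1]. It is symmetric, with marginal $\pi$, and we put $\Pi=\pi\otimes\pi$. The learner receives independent samples from $P$. We assume that $\pi$ has a log-concave density, which is unknown. The measure $P$ need not have a density.

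For a symmetric measure $M$ on pairs and a scalar- or vector-valued function $u$, write
$$\mathcal E_M(u)=\tfrac12\int\|u(x)-u(x')\|^2\,dM .$$
We say that $M$ has *degree at most* $d$ if $M(F\times\mathbb R^D)\le d\,\pi(F)$ for every measurable $F$. Null sets are ignored throughout. Running time counts arithmetic operations.

### 2.2 Hierarchical Affinities

A *hierarchy* is a rooted tree of convex *cells* with root $\mathbb R^D$. Each internal cell $R$ is partitioned into children $R_1,\dots,R_b$, where $b\ge2$. Fix $\lambda,\beta\in(0,\frac12]$ and put
$$\gamma=\lambda/8,\qquad \kappa=\lambda\beta^2/100,\qquad b_0=\lfloor1/\beta\rfloor .$$

**Definition 1** (Regular split)**.** The split of $R$ is *$\beta$-regular* if each child has mass at least $\beta\pi(R)$ and there are a symmetric neighbor relation $i\sim j$ and affine functions $h_{ij}=-h_{ji}$ such that:

1. $R_i=R\cap\bigcap_{j\sim i}\{h_{ij}>0\}$;
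2. whenever $i\sim j$, some convex set $G_{ij}\subseteq R_i\cup R_j$ meets each of $R_i,R_j$ in mass at least $\beta\pi(R)$.

A halfspace that leaves a $\beta$ fraction on each side gives a regular split, with $G_{12}=R$. For a multiway split, the second condition excludes negligible common faces.

Write $\mathrm{In}=\bigcup_iR_i\times R_i$ and $\mathrm{Out}=(R\times R)\setminus\mathrm{In}$.

**Definition 2** (Affinity separation)**.** The split of $R$ is *$\lambda$-separated at level* $\theta_R>0$ if there are symmetric measures $W$ on $\mathrm{In}$ and $N$ on $\mathrm{Out}$ such that:

1. $W\le P$, $W$ has degree at most $\theta_R\pi(R)/\lambda$, and $\mathcal E_W(u)\ge(1+\lambda)\theta_R\,\mathcal E_{\Pi|\mathrm{In}}(u)$ for all $u\in L^2(\pi)$;
2. $P\le\theta_R\Pi+N$ on $\mathrm{Out}$, and $N$ has degree at most $\kappa\theta_R\pi(R)$.

We call $P$ *$(\lambda,\beta)$-hierarchical* if every split is $\beta$-regular and $\lambda$-separated at some level.

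The first condition asks each child to contain an expander that is slightly stronger than level $\theta_R$. It places no limit on the other pairs inside that child. The second bounds the affinity between children by $\theta_R$, apart from an arbitrary graph of small degree.

**Example 1** (Pointwise separation)**.** Suppose that $P\le\theta_R\Pi$ on $\mathrm{Out}$ and $P\ge(1+\lambda)\theta_R\Pi$ on $\mathrm{In}$. Then Definition 2 holds with $W=(1+\lambda)\theta_R\Pi|_{\mathrm{In}}$ and $N=0$. This covers all ultrametric affinities whose successive levels differ by a factor of at least $1+\lambda$. For small $\lambda$, almost half of the pairs in a cell may cross a binary split.

**Example 2** (Augmentations at many scales)**.** Let all leaves have the same depth, and let
$$P=\sum_s w_s\sum_{R\text{ at depth }s}P_R .$$
Here $P_R$ is any symmetric, possibly singular, measure on $R\times R$ with marginal $\pi|_R$ and spectral gap at least $2\lambda$. Suppose that $w_{s+1}\ge 2w_s/(\kappa\lambda)$ and $w_1>0$. For $R$ at depth $s$, take
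$$W=w_{s+1}\sum_iP_{R_i},\qquad \theta_R=\lambda w_{s+1}/\pi(R),\qquad N=P|_{\mathrm{Out}}.$$
The gap gives $\mathcal E_W\ge2\theta_R\mathcal E_{\Pi|\mathrm{In}}$, and $N$ has degree at most $2w_s\le\kappa\theta_R\pi(R)$. So Definition 2 holds. The full graph on a top-level class can nevertheless have a spectral gap exponentially small in the depth.

## 3 Method

**Overview.** The method has three parts. A local loss separates the children of one cell (Sec. 3.1). Repeated minimization at shrinking scales locates their boundaries (Sec. 3.2). Comparisons between the resulting regions select a tree (Sec. 3.3).

The letters $C,c$ denote positive constants that depend only on $\lambda,\beta$. Let $\theta_0$ be a known lower bound on the level of the root. The algorithm tries levels $\vartheta$ from the grid $\{\theta_0(1+\lambda/3)^k:k\ge0\}$. Let $\vartheta_R$ be the smallest grid point that is at least $(1+\lambda/3)\theta_R$. Levels do not decrease down the tree (Appendix D), so $\vartheta_R\le(1+\lambda/3)^2\theta_R$. It follows that
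$$(1+\lambda)\theta_R\ge(1+\gamma)\vartheta_R,\qquad \theta_R\le(1-\gamma)\vartheta_R. \tag{1}$$

### 3.1 A Local Contrastive Loss with Abstention

The learner never knows a cell exactly. It keeps an approximate region together with a space of functions that can describe the error.

**Definition 3** (Cover)**.** A convex set $\hat R$ and a linear space $U$ of functions form a *$\zeta$-cover* of $R$ if some $m\in U$ satisfies
$$m\ge\mathbb 1_{R\triangle\hat R}\qquad\text{and}\qquad\int m\,d\pi\le\zeta\,\pi(\hat R).$$

The learner knows $\hat R$ and $U$, but not $m$. Put $\mu=\pi/\pi(\hat R)$ and $Q=P/(\vartheta\pi(\hat R)^2)$. Let $\mathbb E$ denote expectation over independent $x,x'$ drawn from $\mu|_{\hat R}$. For an encoder $g$ and a scalar *abstention function* $n$, define
$$\begin{aligned}\mathcal L(g,n)={}&\int_{\hat R\times\hat R}\big(1-\langle g(x),g(x')\rangle-n(x)-n(x')\big)_+\,dQ\\&+\mathbb E\,|\langle g(x),g(x')\rangle|+\frac8\lambda\,\mathbb E\Big[\big|\|g(x)\|^2-1\big|+|n(x)|\Big].\end{aligned}\tag{2}$$

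As in [1], both positives and negatives are restricted to the region. The abstention function lets the encoder give up on a point at a price proportional to its mass, however many positive pairs involve it.

We minimize (2) with $n$ and the coordinates of $g$ in a finite-dimensional space $V$. If $\phi$ lists generators of $V$, then $\langle g(x),g(x')\rangle=\phi(x)^\top\Gamma\phi(x')$ for some $\Gamma\succeq0$. The loss is convex in $(\Gamma,n)$.

Define $e(x)\in\{0,1\}^b$ by $e_i=\prod_{j\sim i}\mathbb 1\{h_{ij}>0\}$. On $R$, this is the indicator vector of the child containing $x$.

**Lemma 3.1** (Stability)**.** *Let the split of $R$ be $\beta$-regular and $\lambda$-separated. Let $(\hat R,U)$ be a $\zeta$-cover of $R$, let $\vartheta=\vartheta_R$, and let $\zeta\le\alpha\le c$. Suppose that $V\supseteq U$ contains $f_1,\dots,f_b$ and $n_0$ such that*
$$n_0\ge\|f-e\|+\tfrac12\|f-e\|^2\ \text{ on }\hat R,\qquad \mathbb En_0\le\alpha. \tag{3}$$
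*If $(g,n)$ minimizes (2) over $V$ to within $\alpha$, then there are vectors $a_1,\dots,a_b$, at mutual distance at least $1.35$, with the following property. Outside a set of $\mu$-mass $C\alpha$, every $x\in\hat R$ lies in some child $R_i$ and satisfies $\|g(x)-a_i\|\le0.1$.*

### 3.2 Adaptive Multi-scale Refinement

Polynomials of fixed degree achieve (3) only with constant $\alpha$. To do better, we use them only where the current representation is uncertain.

For an affine function $\ell$ and a scale $\eta$, let $V_\eta(\ell)$ consist of the functions supported on $\hat R$ that have the following form:

- on the band $\{|\ell|\le B_1\eta\}$, a polynomial of degree at most $t$;
- on each side of the band, a constant plus $q/\ell^2$, where $q$ is quadratic.

The rational functions allow abstention on the rare errors that fall outside the band. Let $\|\cdot\|$ be an empirical $L^2$ norm on affine functions, within a factor two of the $L^2(\mu|_{\hat R})$ norm. The constants $\eta_0,B,\tau,\xi_1,B_1,t$ depend only on $\lambda,\beta$ and are fixed in Appendix C.

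---

**Algorithm 1** Refine$(\hat R,U,\vartheta,\zeta)$

1. Set $\eta=1$, and set $\ell_{ij}=0$ for all distinct $i,j\le b_0$.
2. While $\eta\ge\zeta/\xi_1$:
   - Let $V$ be spanned by $U$ and all products $\prod_{j\ne i}v_j$ with $i\le b_0$ and $v_j\in V_\eta(\ell_{ij})$.
   - Minimize (2) over $V$ to within $\xi_1\eta$. Cluster the embedding to obtain labels $y(x)$.
   - For each $i\ne j$, put $s(x)=1$ if $y(x)=i$ and $s(x)=-1$ if $y(x)=j$. Over affine $\ell$ with $\|\ell-\ell_{ij}\|\le\eta$, minimize to within $\tau\eta$
   $$H(\ell)=\mathbb E\Big[\mathbb 1\{|\ell_{ij}|\le B\eta,\ y\in\{i,j\}\}\,\big(1-s\ell/(\tau\eta)\big)_+\Big].$$
   - Replace each $\ell_{ij}$ by its minimizer, normalized if nonzero. Replace $\eta$ by $\eta_0\eta$.
3. Return the space $U+\sum_{i\ne j}V_\eta(\ell_{ij})$ and the sets $\hat R\cap\bigcap_{j\in J}\{\ell_{ij}>0\}$ for all $i$ and $J$.

---

**Lemma 3.2** (Constant loss per level)**.** *There is a constant $C_1\ge1$ with the following property. Let the split of $R$ be $\beta$-regular and $\lambda$-separated, let $(\hat R,U)$ be a $\zeta$-cover of $R$ with $\zeta\le c$, and let $\vartheta=\vartheta_R$. Then every child of $R$ has a $C_1\zeta$-cover formed by a set and the space returned by Algorithm 1.*

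### 3.3 From Local Solutions to One Tree

Let $S=\lceil\beta^{-1}\log(1/\varepsilon)\rceil+1$. The inverse-polynomial tolerances $\zeta_s,e_s,\omega$ are fixed in Appendix D.

---

**Algorithm 2** Hierarchy recovery

1. **Propose.** Start from $(\mathbb R^D,\{0\})$ and apply Algorithm 1 recursively to depth $S$, using $\zeta_s$ at depth $s$. Try every grid level $\vartheta\le4/(\beta\varepsilon)$ that is at least the level used in the preceding call. Record each returned set $A$ as a triple $(A,A',\vartheta)$, where $A'$ is the region that was split.
2. **Test.** For each proposed set $F$, put $F_1=F\cap A$ and $F_2=(F\cap A')\setminus A$. Keep the triple if, for every $F$, sample estimates satisfy
$$\frac{P(F_1\times F_2)}{\vartheta}\le\pi(F_1)\pi(F_2)+\kappa\,\pi(A')\min\{\pi(F_1),\pi(F_2)\}+2\omega. \tag{4}$$
3. **Assemble.** Start from $Z=\mathbb R^D$. At depth $s<Sb_0$, call a kept triple *admissible* for $Z$ if sample estimates satisfy
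$$\pi(Z\setminus A')\le3e_s,\qquad \pi(A')\le\pi(Z)/\beta,\qquad \min\{\pi(Z\cap A),\pi(Z\setminus A)\}\ge\beta\pi(Z)/2 .$$
Choose an admissible triple with the smallest $\vartheta$, and recurse on $Z\cap A$ and $Z\setminus A$. Stop if none exists.

---

**Theorem 3.3** (Hierarchy recovery)**.** *For all $\lambda,\beta\in(0,\frac12]$ there is a constant $C$ such that the following holds for all $\theta_0,\varepsilon,\delta\in(0,\frac12]$. Let $P$ be $(\lambda,\beta)$-hierarchical, with a log-concave marginal density on $\mathbb R^D$ and root level at least $\theta_0$. Given these five parameters, Algorithm 2 uses at most*
$$\big(D/(\theta_0\,\varepsilon\,\delta)\big)^{C}$$
*positive pairs and operations, and returns a binary partition tree of $\mathbb R^D$. With probability at least $1-\delta$, every cell $R$ with $\pi(R)\ge\varepsilon$ has a node $Z_R$ in this tree such that*
$$\pi(R\triangle Z_R)\le\varepsilon\,\pi(R).$$
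*Moreover, $Z_{R'}$ is a descendant of $Z_R$ whenever the cell $R'$ is a descendant of $R$.*

### 3.4 Further Discussion

**Representations and downstream labels.** Map $x$ to the normalized indicator vector of the output nodes that contain it. Each recovered class is then the preimage of a spherical cap. The tree has $\varepsilon^{-O(1)}$ nodes, and any union of $k$ disjoint cells of mass at least $\varepsilon$ is within $\varepsilon$ of a union of $k$ nodes. By the standard finite-class bound, such a binary task can be learned to error $O(\varepsilon)$ from
$$O\big((k\log(1/\varepsilon)+\log(1/\delta))/\varepsilon\big)$$
labels, independently of $D$.

**Why the features must adapt.** Let $\pi$ be uniform on $[-1,1]^D$. For $I\subseteq[D]$, consider the hierarchy that splits successively on the signs of the coordinates in $I$. Draw a positive pair by choosing a depth uniformly, then a cell at that depth, then two independent points in that cell. This is an instance of Example 1 with $\lambda=\beta=\frac12$. The next statement uses the usual approximate-rank argument, as in [16].

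**Proposition 3.4.** *Let $12\le k\le D$. Suppose that a linear space $\mathcal F$ approximates every leaf indicator $\mathbb 1_R$, for every $I$ of size $k$, with squared $L^2(\pi)$ error at most $\pi(R)/2$. Then $\dim\mathcal F\ge\frac14(D/k)^{k/4}$.*

With $D$ leaves, linear probes on any encoder that is linear in fixed features therefore need $D^{\Omega(\log D)}$ features to reach this accuracy. Theorem 3.3 recovers the same hierarchies in time polynomial in $D$.

## 4 Conclusion

Local, adaptive, multi-scale alignment recovers regular, affinity-separated hierarchies of log-concave data in polynomial time. The guarantee controls the worst class above the mass threshold, which is the kind of control that motivates the objective of [1].

**Limitations.** The exponent depends on $\lambda$ and $\beta$ and is large. Our loss is a convex relative of local InfoNCE, and our regions are learned polytopes in input space. The theorem therefore does not analyze the neural training procedure of [1].

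# A Tools for Log-Concave Measures

We use the following standard facts [17, 18, 19], in which $C_0$ is an absolute constant.

- **(F1)** Log-concavity is preserved by affine maps and by conditioning on convex sets.
- **(F2)** An isotropic log-concave density in dimension one or two is at most $C_0e^{-|z|/C_0}$ everywhere. It is at least $1/C_0$ for $|z|\le1/C_0$.
- **(F3)** If $\nu$ is log-concave and $u\ne0$ is affine, then $\nu(|u|\le s\|u\|_{L^2(\nu)})\le C_0s$. Also, $\|u\|_{L^p(\nu)}\le C_0p\|u\|_{L^2(\nu)}$ for $p\ge2$.

By (F3), the conditional measure $\nu_Z$ on a set $Z$ satisfies
$$c\,\nu(Z)\|u\|_{L^2(\nu)}\le\|u\|_{L^2(\nu_Z)}\le\nu(Z)^{-1/2}\|u\|_{L^2(\nu)}. \tag{5}$$

**Lemma A.1.** *Let $\nu$ have a log-concave density, and let all norms be $L^2(\nu)$ norms. Let $h,\ell,u$ be affine.*

*(a) If $\ell$ has variance at least $c$, then for every interval $J$ and every $s>0$,*
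$$\int_{\ell\in J}u^2\,d\nu\le C|J|\,\|u\|^2,\qquad \int_{|\ell|>s}\frac{u^2}{\ell^2}\,d\nu\le\frac{C\|u\|^2}{s}.$$

*(b) If $\nu(h>0),\nu(h<0)\ge\beta/2$, then*
$$\min_{a\ge0}\|\ell-ah\|\le C\|\ell\|\,\nu(\ell h\le0).$$

*Proof.* Each claim involves two affine functions. Project to a plane on which both are defined, and make the projected measure isotropic. If $D=1$, first add an independent Gaussian coordinate. The norm of an affine function is now the Euclidean norm of its coefficients.

(a) Integrate the upper bound in (F2) over the strip $\{\ell\in J\}$. This gives the first inequality. It says that the image of $u^2\nu$ under $\ell$ has density at most $C\|u\|^2$. Integrating $z^{-2}$ against this image gives the second.

(b) One open side of the line $\{h=0\}$ omits the origin. By (F2), it retains mass at least $\beta/4$ after we remove a strip of small constant width along the line and everything outside a large constant radius. Hence it contains a point $z$ with $|z|\le C$, at distance at least $c$ from the line, where the density is at least $c$.

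By log-concavity, the density is at least $c$ on the convex hull of $z$ and the disc in (F2). This hull contains a disc of radius $r\ge c$, centered where the segment $[0,z]$ meets the line.

Choose orthonormal coordinates $(v,w)$ at that center so that $h$ is a positive multiple of $v$. Write $\ell=pv+qw+d$. Then $|p|+|q|+|d|$ is comparable to $\|\ell\|$.

If $p\le0$, then $\ell h\le0$ on at least half of the disc, and we take $a=0$. If $p>0$, then at each height $|w|\le r/2$ the set $\{\ell h\le0\}$ contains a segment in the disc of length $\min\{|qw+d|/p,\ r/2\}$. Integrating over $w$ gives
$$\nu(\ell h\le0)\ge c\,(|q|+|d|)/\|\ell\|.$$
Now choose $a$ so that $ah=pv$. ∎

**Lemma A.2.** *For every integer $p\ge1$ and every $\sigma>0$, there is a finite family of pairs $(f,n)$ of univariate polynomials with the following property. For each threshold $a$, some pair satisfies*
$$n(z)\ge\big(1+|f(z)-\mathbb 1\{z>a\}|\big)^p-1\quad\text{for all }z,$$
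*and $\int n\,d\nu\le\sigma$ for every isotropic log-concave $\nu$ on $\mathbb R$.*

*Proof.* The measure $\rho=C_0e^{-|z|/C_0}dz$ dominates every such $\nu$. Since $\rho$ has an exponential moment, it is determined by its moments, and polynomials are dense in $L^p(\rho)$.

We use M. Riesz's one-sided approximation theorem [20, Ch. II]: if a measure is determined by its moments, then every continuous function of polynomial growth has a polynomial majorant whose integral is arbitrarily close to its own.

Cover $\mathbb R$ by finitely many closed intervals $J$ of small $\rho$-mass, two of them unbounded. For each $J$, fix $a_J\in J$ and a polynomial $f$ that is close to $\mathbb 1\{z>a_J\}$ in $L^p(\rho)$. The function
$$\big(1+|f-\mathbb 1\{z>a_J\}|+\mathbb 1_J\big)^p-1$$
dominates the required expression for every $a\in J$. Its integral can be made smaller than $\sigma/3$. It has finitely many jumps, so it has a continuous majorant of polynomial growth with integral below $2\sigma/3$. Riesz's theorem then supplies $n$. ∎

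# B Proof of Lemma 3.1

Divide $W$ and $N$ by $\vartheta\pi(\hat R)^2$, and measure degrees with respect to $\mu$. We have $|\mu(R)-1|\le\zeta$. Writing $\mu^2=\mu\otimes\mu$, Definition 2 and (1) give
$$\mathcal E_W\ge(1+\gamma)\,\mathcal E_{\mu^2|\mathrm{In}},\qquad Q\le(1-\gamma)\mu^2+N\ \text{ on }\mathrm{Out}. \tag{6}$$
The degree of $N$ is at most $\kappa\mu(R)$. The measure $Q^0=W+Q|_{\mathrm{Out}}$ satisfies $Q^0\le Q$ and has degree at most $\Lambda=4/\lambda$. The penalty weight in (2) is $2\Lambda$. Put
$$L^*=Q(\mathrm{Out})+\mu^2(\mathrm{In}).$$

**Upper bound.** Let $m$ be the function from the cover. By (3) and $\|e\|\le\sqrt b$,
$$|\langle f(x),f(x')\rangle-\langle e(x),e(x')\rangle|\le b\,(n_0(x)+n_0(x')). \tag{7}$$
Evaluate the loss at $(f,\,bn_0+m)$. The hinge vanishes on $\mathrm{In}$. It also vanishes on pairs with an endpoint outside $R$, because $m\ge1$ there and $\langle e(x),e(x')\rangle\ge0$. On $\mathrm{Out}$ it is at most one. So the first term is at most $Q(\mathrm{Out})$.

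By (7), the second term is at most $\mu^2(\mathrm{In})+C\alpha$, and the penalty is at most $C\alpha$. Therefore
$$\mathcal L(g,n)\le L^*+C\alpha. \tag{8}$$

**Lower bound.** Extend $g$ by zero to $R\setminus\hat R$. Let $a_i$ be its mean on $R_i$, and put
$$G(x,x')=\langle g(x),g(x')\rangle,\qquad X=\int_{\mathrm{Out}}|G|\,d\mu^2,\qquad \Delta=\mathbb E\big|\|g\|^2-1\big|,$$
$$Y=\mathcal E_{\mu^2|\mathrm{In}}(g)=\sum_i\mu(R_i)\int_{R_i}\|g-a_i\|^2\,d\mu .$$
Note that $\int_R|\|g\|^2-1|\,d\mu\le\Delta+\zeta$.

In the first term of (2), replace $Q$ by $Q^0$ and the hinge by its argument. Pairs that meet $R\setminus\hat R$ have $Q^0$-mass at most $2\Lambda\zeta$, and $G=0$ on them. The first term is therefore at least
$$\int(1-G)\,dQ^0-2\Lambda\zeta-2\Lambda\,\mathbb E|n|. \tag{9}$$

Next use the identity
$$1-G=\tfrac12\|g(x)-g(x')\|^2-\tfrac12(\|g(x)\|^2-1)-\tfrac12(\|g(x')\|^2-1).$$
Together with (6) and $|G|\ge G$, it gives
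$$\int(1-G)\,dW+\int_{\mathrm{In}}|G|\,d\mu^2\ge\mu^2(\mathrm{In})+\gamma Y-(\Lambda+2)(\Delta+\zeta). \tag{10}$$
The second part of (6) gives
$$\int_{\mathrm{Out}}(1-G)\,dQ+X\ge Q(\mathrm{Out})+\gamma X-\int|G|\,dN. \tag{11}$$

To bound the last integral, take $x\in R_i$ and $x'\in R_j$ with $i\ne j$. Expanding $\langle g(x)-a_i,\,g(x')-a_j\rangle$ shows that
$$|G(x,x')|\le|\langle g(x),a_j\rangle|+|\langle a_i,g(x')\rangle|+|\langle a_i,a_j\rangle|+\tfrac12\|g(x)-a_i\|^2+\tfrac12\|g(x')-a_j\|^2 .$$
For $x\in R_i$, put $\psi(x)=\int_{R\setminus R_i}|G(x,\cdot)|\,d\mu$, so that $\int_R\psi\,d\mu=X$. Then $|\langle g(x),a_j\rangle|\le\psi(x)/(\beta\mu(R))$. The same bound holds for $|\langle a_i,a_j\rangle|$ with $\psi$ replaced by its mean on $R_i$. The symmetry and degree bound of $N$ now yield
$$\int|G|\,dN\le\frac\kappa\beta(3X+Y)\le\frac\gamma2(X+Y).$$

Combining this with (9)–(11) and adding the penalty, we obtain
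$$\mathcal L(g,n)\ge L^*+\tfrac\gamma2(X+Y)+(\Lambda-2)\Delta-C\zeta .$$
Since $\Lambda\ge8$, comparison with (8) gives $X+Y+\Delta\le C\alpha$.

It follows that $|\langle a_i,a_j\rangle|\le C\alpha$ for $i\ne j$, and that $|\|a_i\|^2-1|\le C\alpha$. For small $\alpha$, the mutual distances are close to $\sqrt2$ and exceed $1.35$. Finally, apply Markov's inequality to $Y\le C\alpha$ and use $\mu(\hat R\setminus R)\le\zeta$. ∎

# C Analysis of the Refinement

## C.1 Proof of Lemma 3.2

Normalize $\|h_{ij}\|=1$. We show that the loop maintains
$$\|\ell_{ij}-h_{ij}\|\le\eta\qquad\text{whenever }i\sim j. \tag{12}$$
This holds initially. Nothing is required of non-neighboring pairs, because their features only enlarge $V$.

For $i\sim j$, the convex set $G_{ij}\cap\hat R$ has $\mu$-mass at least $\beta/2$ on each side of $h_{ij}$. By Chebyshev's inequality, $h_{ij}$ has variance at least $c$ on $\hat R$. Fix $\eta_0<1$ so small that every affine function within $\eta_0$ of $h_{ij}$ also has variance bounded below by a constant.

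Lemma A.1(a) then applies to $\ell_{ij}$ after the first round. In the first round, $\ell_{ij}=0$, $\eta=1$, and each band is all of $\hat R$. The band estimates used below hold trivially in that case.

**Step 1: accurate labels improve the boundaries.** Suppose that $y$ names the correct child outside a set of $\mu$-mass $\xi\eta$. Points outside $R$ count as errors. Fix $i\sim j$ and write $h=h_{ij}=\ell_{ij}+\eta u$, where $\|u\|\le1$.

Correctly labeled points contribute at most $\mathbb E\,\mathbb 1\{|h|\le\tau\eta\}\le C\tau\eta$ to $H(h)$. On the band, $|h|\le\eta(B+|u|)$. Cauchy–Schwarz and Lemma A.1(a) bound the contribution of the remaining points, giving
$$H(h)\le C\eta\big(\tau+\sqrt{\xi B^3}/\tau\big).$$
The approximate minimizer $\ell$ satisfies the same bound.

A correctly labeled point of $R_i\cup R_j$ in the band contributes at least one to $H(\ell)$ if $\ell h\le0$. Outside the band, $\ell h\le0$ forces $|h-\ell_{ij}|\ge|\ell_{ij}|$ or $|\ell-\ell_{ij}|\ge|\ell_{ij}|$. By Lemma A.1(a), these events have mass at most $C\eta/B$ there. Hence
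$$\mu\big(G_{ij}\cap\hat R\cap\{\ell h\le0\}\big)\le C\eta\big(\tau+\sqrt{\xi B^3}/\tau+\xi+1/B\big).$$

Choose $B$ large, then $\tau$ small, then $\xi$ small. The right side becomes an arbitrarily small multiple of $\eta$; in particular, $\ell\ne0$. Apply Lemma A.1(b) to the conditional measure on $G_{ij}\cap\hat R$, and transfer norms using (5). For unit vectors $v,h$ and $a\ge0$, we have $\|v-h\|\le2\|v-ah\|$. We conclude that $\|\ell/\|\ell\|-h\|\le\eta_0\eta$, which is (12) for the next round.

**Step 2: the features satisfy (3).** Apply Lemma A.2 with $p=2b_0$ and an accuracy $\sigma$ to be chosen. Let $t$ be the largest degree in the resulting family. For $i\sim j$, define $f_{ij},n_{ij}\in V_\eta(\ell_{ij})$ as follows.

- On the band, the conditional law of $h_{ij}$ is log-concave. Standardize it and use the pair from Lemma A.2. If the band has $\mu$-mass below $\sigma\eta$, use the constants $0$ and $2^p$ instead.
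- Outside the band, put $f_{ij}=\mathbb 1\{\ell_{ij}>0\}$ and $n_{ij}=2^p(h_{ij}-\ell_{ij})^2/\ell_{ij}^2$.

Then, throughout $\hat R$,
$$n_{ij}\ge\big(1+|f_{ij}-\mathbb 1\{h_{ij}>0\}|\big)^p-1 .$$
Lemma A.1(a) and (12) give $\mathbb En_{ij}\le C(\sigma B_1+1/B_1)\eta$.

Set $f_i=\prod_{j\sim i}f_{ij}$ and $n_0=b^2\sum_{i\sim j}n_{ij}$, where the sum is over ordered pairs. At a given point, let $d$ be the largest error among the $f_{ij}$, and put $r=(1+d)^b-1$. Then $\|f-e\|\le br$, so
$$\|f-e\|+\tfrac12\|f-e\|^2\le b^2(2r+r^2)=b^2\big((1+d)^{2b}-1\big)\le n_0 .$$

Choose $\xi_1$ so small that Lemma 3.1 applies with $\alpha=\xi_1\eta$ and its exceptional set has mass at most $\xi\eta$. Then choose $B_1$ large and $\sigma$ small, so that $\mathbb En_0\le\xi_1\eta$. The loop condition gives $\zeta\le\xi_1\eta$, so all hypotheses of Lemma 3.1 hold.

**Step 3: clustering gives accurate labels.** We may assume $\xi\le\beta/10$. Draw a sample from $\hat R$. Call an embedded sample point *dense* if at least a $\beta/2$ fraction of the embedded sample lies within distance $0.2$ of it.

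With high probability, the exceptional set holds less than a $\beta/2$ fraction of the sample, and the non-exceptional part of each child holds more. Every dense point is then within $0.3$ of some $a_i$, and every $a_i$ has a dense point nearby. A maximal $0.7$-separated set of dense points therefore contains exactly one representative of each child.

Label $x$ by the representative nearest to $g(x)$. This is correct outside the exceptional set. In later rounds, match the label names to those of the first round by largest overlap. Step 1 now applies, and (12) follows by induction.

**Step 4: the new covers.** At termination, $\eta\le\eta_0$ and $\eta<\zeta/\xi_1$. One of the returned sets is
$$\hat R_i=\hat R\cap\bigcap_{j\sim i}\{\ell_{ij}>0\}.$$
The returned space contains
$$m_i=m+\mathbb 1_{\hat R}\sum_{j\sim i}\Big(\mathbb 1\{|\ell_{ij}|\le B_1\eta\}+\mathbb 1\{|\ell_{ij}|>B_1\eta\}\frac{(h_{ij}-\ell_{ij})^2}{\ell_{ij}^2}\Big).$$
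A point of $R_i\triangle\hat R_i$ either lies in $R\triangle\hat R$, or lies in $\hat R$ and is classified differently by some $h_{ij}$ and $\ell_{ij}$. Hence $m_i\ge\mathbb 1_{R_i\triangle\hat R_i}$.

Lemma A.1(a) gives $\int m_i\,d\mu\le\zeta+C\eta\le C\zeta$. For small $\zeta$, this implies $\mu(\hat R_i)\ge\beta/2$. Rescaling by this mass gives a $C_1\zeta$-cover. ∎

## C.2 Implementation from Samples

Here "polynomial" refers to $D/(\theta_0\varepsilon\delta)$. Appendix D chooses every $\zeta_s$ to be inverse polynomial. Each scale used is at least $\eta_0\zeta_s/\xi_1$, so it is inverse polynomial too.

First apply an empirical affine map that makes $\pi$ isotropic up to constant factors. Consider a call to Algorithm 1 that has the correct level and a cover built by Lemma 3.2, for a cell of mass at least $\varepsilon$. Then $\pi(\hat R)\ge\varepsilon/2$.

The space $V$ has polynomially many generators. Each is a monomial of bounded degree times a known, polynomially bounded multiplier. By (F3), their moments of any fixed order are polynomially bounded.

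The functions $f,n_0,m$ used above have polynomially bounded coefficients. Indeed, (5) bounds the coefficients of any affine function of unit norm on a set of inverse-polynomial mass. This covers $h_{ij}$, $\ell_{ij}$, and the standardized variables in Step 2. The polynomials from Lemma A.2 come from a fixed finite family.

We may therefore restrict $(\Gamma,n)$ to a ball of polynomial radius, since the proof of Lemma 3.1 compares only with $(f,bn_0+m)$.

The function $\pi(\hat R)^2\mathcal L$ is an expectation of explicit convex functions of $(\Gamma,n)$, over one sample from $P$ and one from $\Pi$. Its stochastic subgradients have polynomially bounded second moments, because both measures have marginals $\pi$.

For a convex domain of diameter $M_1$ and subgradients of second moment at most $M_2^2$, projected stochastic subgradient descent has expected error $O(M_1M_2/\sqrt T)$ after $T$ steps [21]. By Markov's inequality, polynomially many steps give any inverse-polynomial accuracy and failure probability. The same argument applies to $H$.

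The empirical norms, clusterings and masses need polynomially many samples by Chebyshev's inequality. Every step uses fresh samples. Calls with incorrect guesses receive the same budget, and are abandoned if a step fails or exceeds it.

# D Proof of Theorem 3.3

**Overview of the analysis.** We first show that the list of proposals is short and contains every required cell. We then show that the true triples pass the test. Finally, we show that a selected set cannot cut substantially through a true child.

Let $C_2\ge1$ be the constant obtained in Step 3 below. Set
$$e_s=c\,\varepsilon^2C_2^{\,s-Sb_0},\qquad \omega=\varepsilon e_0,\qquad \zeta_s=c\,\theta_0\,\omega\,C_1^{\,s-S}.$$
All of these are inverse polynomial, since $S=O(\log(1/\varepsilon))$. We estimate the difference between the two sides of (4) to within $\omega$, and the masses in the assembly step to within $e_0$.

**Step 1: the proposals.** Let $R$ be an internal child of $R'$. Put $a=\pi(R_1)$ and $a'=\pi(R\setminus R_1)$. Apply Definition 2(1) for $R'$ to $\mathbb 1_{R_1}$, and apply Definition 2(2) for $R$. This gives
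$$(1+\lambda)\theta_{R'}\,aa'\le P\big(R_1\times(R\setminus R_1)\big)\le\theta_Raa'+\kappa\theta_R\pi(R)\min\{a,a'\}\le(1+2\kappa)\theta_R\,aa'.$$
Thus $\theta_R\ge\theta_{R'}$, and the correct guesses $\vartheta_R$ do not decrease along a path.

Applying Definition 2(1) to the indicator of half of $R_1$ gives $\theta_R\le2/\pi(R_1)$. So $\vartheta_R\le4/(\beta\varepsilon)$ whenever $\pi(R)\ge\varepsilon$. The algorithm therefore tries the correct sequence of levels along every relevant path.

A cell at depth $s$ has mass at most $(1-\beta)^s$. By induction with Lemma 3.2, every child $R_i$ of a cell $R$ of mass at least $\varepsilon$ has a proposed set $\hat R_i$ with
$$\pi(R_i\triangle\hat R_i)\le\zeta_S.$$
Call $(\hat R_i,\hat R,\vartheta_R)$ a *true triple*.

The grid has $L=O(\log(1/(\theta_0\varepsilon)))$ relevant points. There are at most $2^{S+L}$ nondecreasing sequences of length at most $S$ in it. Each call returns at most $b_02^{b_0}$ sets. The total number of calls and proposals is therefore polynomial.

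**Step 2: true triples pass.** For a true triple, $F_1$ and $F_2$ are within $2\zeta_S$ of $F\cap R_i$ and $F\cap(R\setminus R_i)$, respectively. Definition 2(2) applies to the product of the latter two sets. Since $P$ has marginals $\pi$, inequality (4) holds with $C\zeta_S/\theta_0\le\omega$ in place of $2\omega$.

So every true triple is kept. Conversely, every kept triple satisfies (4) for the exact masses, with $3\omega$ in place of $2\omega$.

**Step 3: selected sets respect the children.** Suppose that a node $Z$ at depth $s$ satisfies $\pi(Z\triangle T)\le e_s$. Here $T$ is a union of at least two children of a cell $R$ with $\pi(R)\ge\varepsilon$.

For any $R_i\subset T$, the true triple of $R_i$ is admissible. This follows from
$$T\subseteq R,\qquad \pi(T)\ge2\beta\pi(R),\qquad \min\{\pi(R_i),\pi(T\setminus R_i)\}\ge\beta\pi(R),$$
because $\zeta_S\le e_0$ and $e_s\le c\varepsilon$. Hence the selected triple $(A,A',\vartheta)$ exists and has $\vartheta\le\vartheta_R$. Its admissibility gives
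$$\pi(T\setminus A')\le5e_s,\qquad \pi(A')\le2\pi(R)/\beta .$$

Fix a child $R_j\subset T$, and put $a=\pi(R_j\cap A)$ and $a'=\pi(R_j\setminus A)$. Use the test with $F=\hat R_j$. The sets $F_1$ and $F_2$ are within $6e_s$ of $R_j\cap A$ and $R_j\setminus A$.

Apply Definition 2(1) to $\mathbb 1_{R_j\cap A}$. The degree bound on $W$ and (1) give
$$\frac{P(F_1\times F_2)}\vartheta\ge\frac{W(F_1\times F_2)}{\vartheta_R}\ge(1+\gamma)aa'-Ce_s\pi(R).$$
Since $\omega\le e_s\pi(R)$, the test gives
$$\frac{P(F_1\times F_2)}\vartheta\le aa'+\frac{2\kappa}\beta\,\pi(R)\min\{a,a'\}+Ce_s\pi(R).$$

We have $\max\{a,a'\}\ge\beta\pi(R)/2$. Comparing the two bounds therefore yields
$$\Big(\frac{\gamma\beta}2-\frac{2\kappa}\beta\Big)\min\{a,a'\}\le Ce_s .$$
The coefficient equals $\lambda\beta(\frac1{16}-\frac1{50})>0$. So each child in $T$ lies on one side of $A$, up to mass $Ce_s$.

Summing over at most $b_0$ children, we find that $Z\cap A$ and $Z\setminus A$ are within $C_2e_s=e_{s+1}$ of two complementary unions of children in $T$. The constant $C_2$ depends only on $\lambda,\beta$. Both unions are nonempty by the last admissibility condition.

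**Step 4: induction.** The root is exactly the union of its children. Each application of Step 3 divides a union of siblings into two smaller unions. After at most $b_0-1$ splits, each sibling has its own node. If that sibling is internal and has mass at least $\varepsilon$, we regard it as the union of its own children and continue.

Every cell of mass at least $\varepsilon$ is thus reached by depth $Sb_0$, below the node of its parent. Its error is at most $e_{Sb_0}\le\varepsilon^2\le\varepsilon\pi(R)$.

The output tree has at most $2^{Sb_0+1}$ nodes. There are polynomially many randomized steps, so Appendix C.2 and a union bound give the stated running time and success probability. ∎

# E Proof of Proposition 3.4

Let $\mathsf P$ be the orthogonal projection onto $\mathcal F$, and let $\chi_T=\prod_{i\in T}\operatorname{sign}x_i$. For fixed $I$, the normalized leaf indicators and the functions $\{\chi_T:T\subseteq I\}$ are orthonormal bases of the same space. The hypothesis therefore implies that the average of $\|\mathsf P\chi_T\|^2$ over $T\subseteq I$ is at least $1/2$.

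Now also choose $I$ uniformly. Given $|T|=j$, the set $T$ is uniform among the $j$-subsets of $[D]$. By orthonormality, the conditional mean of $\|\mathsf P\chi_T\|^2$ is at most $\dim\mathcal F/\binom Dj$.

Hoeffding's inequality gives $\Pr(|T|<k/4)\le e^{-k/8}\le\frac14$. For $k/4\le j\le k$, we have $\binom Dj\ge(D/k)^{k/4}$. Hence
$$\frac12\le\frac14+\frac{\dim\mathcal F}{(D/k)^{k/4}},$$
which proves the claim. ∎
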